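\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TP}{(\mathrm{TP})}
\newcommand{\NP}{(\mathrm{NP})}

\title{A short proof of the equivalence of minimal time and minimal norm controls
for the heat equation with multiple impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Dirichlet heat equation on a bounded domain, steered to a ball
centered at the origin by impulses at prescribed instants.
We give short, self-contained proofs of two theorems of Xin and Yan.
The first is the equivalence of the minimal time and minimal norm problems for times between
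the first impulse and the uncontrolled arrival time; at an impulse instant it applies to the
time optimal controls of least norm.
The second gives the continuity and monotonicity of the minimal time function when the target
cannot be reached at the first impulse instant.
Both follow from writing the distance from the origin to the reachable set once as a minimum
and once as a maximum.
Under the hypothesis of the second theorem, we also show that every later impulse instant
strictly before the uncontrolled arrival time produces a plateau of the minimal time function.
\end{abstract}

\section{Introduction}

Reaching a target as early as possible with bounded controls is closely related to reaching it
at a given time with controls as small as possible.
For heat equations, this relation has been studied for distributed controls \cite{QW,WZ},
for sampled-data controls \cite{WYZ} and for a single impulse \cite{DWZ,W}.
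Xin and Yan \cite{XY} established it for multiple impulses, where the state may jump exactly at
the optimal time, and used it to describe the minimal time function.
The purpose of this paper is to prove their two main theorems more simply.

\subsection{Formulation of the Problem}

Let $\Omega\subset\mathbb{R}^N$ be a bounded connected open set with $C^2$ boundary.
We work in the real space $L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm
$\|\cdot\|$. The Dirichlet heat semigroup $e^{t\Delta}$ is strongly continuous and self-adjoint,
and $\|e^{t\Delta}z\|\le e^{-\lambda_1t}\|z\|$, where $\lambda_1>0$ is the first eigenvalue of
$-\Delta$. Fix impulse instants $0<\tau_1<\tau_2<\cdots$ tending to infinity, and nonempty open
sets $\omega_j\subset\Omega$ with characteristic functions $\chi_j$.
The state starts from $y_0\in L^2(\Omega)$, follows the heat flow, and jumps by $\chi_ju_j$ at
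time $\tau_j$. Thus a control $u=(u_j)_{j\ge1}$, with $u_j\in L^2(\Omega)$, produces the state
\begin{equation}\label{state}
y(t;u)=e^{t\Delta}y_0+\sum_{\tau_j\le t}e^{(t-\tau_j)\Delta}\chi_ju_j,\qquad t\ge0 .
\end{equation}
Put $\|u\|_\infty:=\sup_j\|u_j\|$ and $\U_M:=\{u:\|u\|_\infty\le M\}$ for $M\ge0$.

The target is the closed ball of radius $r>0$ centered at $0$. The uncontrolled state enters it at
time
\[
\gamma:=\min\{t\ge0:\|e^{t\Delta}y_0\|\le r\}.
\]
As in \cite{XY}, we assume throughout that $\gamma>\tau_1$, and we set
$k_0:=\max\{k:\tau_k\le\gamma\}$. In terms of the sets
\[
S(T,M):=\{u\in\U_M:\ \|y(T;u)\|\le r,\ \ u_j=0\text{ whenever }\tau_j>T\},
\]
the two problems of \cite{XY} read
\begin{align*}
\TP_M\qquad t^*(M)&:=\inf\{T\ge0:S(T,M)\ne\varnothing\}, &&M\ge0,\\
\NP_T\qquad N^*(T)&:=\inf\{M\ge0:S(T,M)\ne\varnothing\}, &&T\in(\tau_1,\gamma].
\end{align*}
The terminology of \cite{XY} then takes the following form.
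\begin{itemize}
\item[(i)] The optimal controls for $\TP_M$ are the elements of $S(t^*(M),M)$.
Those which minimize $\|\cdot\|_\infty$ on this set are the optimal controls with minimal norm.
\item[(ii)] The optimal controls for $\NP_T$ are the elements of $S(T,N^*(T))$.
Each of them has $\|u\|_\infty=N^*(T)$.
\end{itemize}
Since $\U_M$ grows with $M$ and no control acts before $\tau_1$, the function $t^*$ is
nonincreasing and
\begin{equation}\label{range}
\tau_1\le t^*(M)\le t^*(0)=\gamma .
\end{equation}

\subsection{Main Results}

The first theorem relates the two problems. Parts (1) and (2) give \cite[Theorem 1.1]{XY}, and
part (3) says in what sense the controls involved are unique.

\begin{theorem}\label{T1}
The problems $\TP_M$, $M\ge0$, and $\NP_T$, $T\in(\tau_1,\gamma]$, have optimal controls.
\begin{itemize}
\item[(1)] For $T\in(\tau_1,\gamma]$ we have $t^*(N^*(T))=T$, and $\NP_T$ and $\TP_{N^*(T)}$ have
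the same optimal controls.
\item[(2)] Let $M\ge0$ and $T=t^*(M)$.
\begin{itemize}
\item[(i)] If $T$ is not an impulse instant, then $N^*(T)=M$, and $\TP_M$ and $\NP_T$ have the
same optimal controls.
\item[(ii)] If $T=\tau_k$ with $2\le k\le k_0$, then $N^*(T)$ is the least norm of an optimal
control for $\TP_M$, and the optimal controls with minimal norm for $\TP_M$ are exactly the optimal
controls for $\NP_T$.
\end{itemize}
\item[(3)] Let $T\in(\tau_1,\gamma]$. For each $j$ with $\tau_j<T$, all optimal controls for
$\NP_T$ have the same component $u_j$, and $\|u_j\|=N^*(T)$. In particular, the optimal control is
unique if $T$ is not an impulse instant. If $T=\tau_k$, all optimal controls also have the same last
jump $\chi_ku_k$.
\end{itemize}
\end{theorem}

We add two comments on this statement.
\begin{itemize}
\item In \cite{XY} the theorem is stated under the condition
\begin{equation}\tag{C1}\label{C1}
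\|e^{\tau_1\Delta}y_0+\chi_1u_1\|>r\quad\text{for all }u_1\in L^2(\Omega),
\end{equation}
and the opposite case is discussed in a remark. Our proof of Theorem \ref{T1} does not use
\eqref{C1}.
\item The statement in \cite{XY} speaks of ``the'' optimal control also when $T=\tau_k$.
By (3), this is correct if one disregards the values of $u_k$ outside $\omega_k$, which do not affect
the state. Without that convention uniqueness can fail; see Remark \ref{R1}.
\end{itemize}

The second theorem is \cite[Theorem 1.2]{XY}. For $2\le k\le k_0$, let $M_k^{\inf}$ and $M_k^{\sup}$
be the infimum and the supremum of $I_k:=\{M\ge0:t^*(M)=\tau_k\}$.

\begin{theorem}\label{T2}
Under \eqref{C1}, the function $t^*$ maps $[0,+\infty)$ continuously onto $(\tau_1,\gamma]$, with
$t^*(0)=\gamma$ and $t^*(M)\to\tau_1$ as $M\to+\infty$.
For $2\le k\le k_0$, the set $I_k$ is the nonempty compact interval $[M_k^{\inf},M_k^{\sup}]$.
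On $[0,+\infty)\setminus\bigcup_{k=2}^{k_0}I_k$, the function $t^*$ is strictly decreasing.
\end{theorem}

Our proofs use the minimal distance
\[
d(T,M):=\inf_{u\in\U_M}\|y(T;u)\| .
\]
The projection theorem expresses $d$ both as a minimum and as a maximum (Lemma \ref{dual}).
From one impulse instant up to the next, $d$ is therefore both upper and lower semicontinuous.
Away from the impulse instants, the two problems then reduce to the same scalar equation
$d(T,M)=r$. The following notes compare this approach with earlier work.
\begin{itemize}
\item The only previous proof we know is that of \cite{XY}. For the equivalence, it uses a separate
existence argument for each problem, the strict monotonicity of $N^*$, a bang-bang theorem from
\cite{HY} and a controllability theorem from \cite{DW}. Uniqueness at impulse instants is approached
through a maximum principle obtained by separation. For Theorem \ref{T2}, it also proves one-sided
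continuity properties of $N^*$, identifies $M_k^{\inf}$ and $M_k^{\sup}$ in terms of $N^*$, and
inverts $N^*$ piece by piece.
Here one formula gives existence for both problems, the equivalence needs no bang-bang property, and
no continuity or monotonicity of $N^*$ is used. Theorem \ref{T2} becomes a short corollary of
Theorem \ref{T1}. Beyond the semigroup properties listed above, the heat equation enters only
through Lemma \ref{UC}, which we prove.
\item The minimal distance is not a new tool. Wang and Xu \cite{WX} used it to link norm and time
optimal problems in which a distributed control is switched on as late as possible. Their Lemma 2.6
is the analogue of our Propositions \ref{P}(c) and \ref{root}(b).
Bonifacius and Kunisch \cite{BK} characterized the minimal time as a root of a minimal distance
function. Formula \eqref{minmax} is an instance of classical minimum norm duality
\cite[Chapter 5]{Lu}, and supporting hyperplanes of reachable sets go back to \cite{BGG}.
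Time optimal controls with minimal norm come from \cite{WYZ}.
Our contribution is to combine these ideas into a short argument that allows jumps.
\end{itemize}

Section 2 establishes the properties of $d$. Theorem \ref{T1} is proved in Section 3.
Section 4 contains the proof of Theorem \ref{T2} and two complements, on plateaus and on uniqueness,
which neither theorem relies on.

\section{Fundamental properties of the minimal distance}

We need the following classical unique continuation property (see \cite{IY,Lin}).
A proof is given in the Appendix.

\begin{lemma}\label{UC}
If $s>0$ and $z\in L^2(\Omega)\setminus\{0\}$, then $\chi_je^{s\Delta}z\ne0$ for every $j$.
\end{lemma}

\begin{lemma}\label{dual}
Let $T,M\ge0$. The set $A=\{y(T;u):u\in\U_M\}$ has a unique point $p$ of least norm, and $p$
minimizes $\langle\cdot,p\rangle$ on $A$. Moreover,
\begin{equation}\label{minmax}
d(T,M)=\min_{v\in\U_1}\|y(T;Mv)\|
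=\max_{\|z\|\le1}\Big\{\langle e^{T\Delta}y_0,z\rangle
-M\sum_{\tau_j\le T}\|\chi_je^{(T-\tau_j)\Delta}z\|\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The set $A$ is the image of a finite product of closed balls under a continuous affine map.
Hence it is convex and weakly compact, and so closed. The projection theorem gives the assertions
about $p$, and the first equality follows because $\U_M=M\U_1$. By \eqref{state},
\begin{equation}\label{pair}
\langle y(T;u),z\rangle=\langle e^{T\Delta}y_0,z\rangle
+\sum_{\tau_j\le T}\langle u_j,\chi_je^{(T-\tau_j)\Delta}z\rangle .
\end{equation}
Minimizing over each $u_j$ separately shows that the expression in braces equals
$\min_{a\in A}\langle a,z\rangle$. For $\|z\|\le1$ this is at most $\langle p,z\rangle\le\|p\|$.
It equals $\|p\|$ for $z=p/\|p\|$, or for $z=0$ if $p=0$.
\end{proof}

\begin{proposition}\label{P}
The function $d$ has the following properties.
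\begin{itemize}
\item[(a)] Its restriction to each strip $[\tau_k,\tau_{k+1})\times[0,+\infty)$ is continuous.
\item[(b)] If $0\le t\le T$, then $d(T,M)\le e^{-\lambda_1(T-t)}d(t,M)$.
\item[(c)] Let $T>\tau_1$. Then $d(T,M)\to0$ as $M\to+\infty$. If $d(T,M)>0$ and $0\le M'<M$, then
$d(T,M')>d(T,M)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On the strip, the sums in \eqref{state} and \eqref{minmax} run over $1\le j\le k$.
For fixed $v$ and $z$, the two expressions in \eqref{minmax} are therefore continuous in $(T,M)$.
As an infimum of continuous functions, $d$ is upper semicontinuous there. As a supremum of continuous
functions, it is lower semicontinuous.

(b) Take $u\in\U_M$ with $\|y(t;u)\|=d(t,M)$ and $u_j=0$ for $\tau_j>t$. Then
$y(T;u)=e^{(T-t)\Delta}y(t;u)$.

(c) By Lemma \ref{UC}, the operator $\chi_1e^{(T-\tau_1)\Delta}$ is injective, so its adjoint
$e^{(T-\tau_1)\Delta}\chi_1$ has dense range. Hence controls $u=(u_1,0,0,\dots)$ make $\|y(T;u)\|$
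arbitrarily small, which gives the limit. If $d(T,M)>0$, a maximizer $z$ in \eqref{minmax} is
nonzero. Using the same $z$ for $M'$, we get
\[
d(T,M')\ge d(T,M)+(M-M')\|\chi_1e^{(T-\tau_1)\Delta}z\|>d(T,M).\qedhere
\]
\end{proof}

\section{Equivalence Between \texorpdfstring{$\TP_M$}{(TP)} and \texorpdfstring{$\NP_T$}{(NP)}}

\subsection{The equation \texorpdfstring{$d(T,M)=r$}{d(T,M)=r}}

The infimum defining $d(T,M)$ is attained, and impulses after time $T$ do not affect $y(T;u)$.
Therefore
\begin{equation}\label{feas}
S(T,M)\ne\varnothing\quad\Longleftrightarrow\quad d(T,M)\le r .
\end{equation}

\begin{proposition}\label{root}
The optimal values are related to $d$ as follows.
\begin{itemize}
\item[(a)] For $M\ge0$ we have $d(t^*(M),M)\le r$, with equality if $t^*(M)$ is not an impulse
instant.
\item[(b)] For $T\in(\tau_1,\gamma]$, the equation $d(T,M)=r$ has exactly one solution $M\ge0$,
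namely $N^*(T)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{feas} and \eqref{range}, $t^*(M)=\inf\{t:d(t,M)\le r\}\in[\tau_1,\gamma]$.
By Proposition \ref{P}(a), $d(\cdot,M)$ is right continuous at this point, which gives the
inequality. If the point is not an impulse instant, then $d(\cdot,M)$ is also left continuous there.
Equality follows because $d(t,M)>r$ for $t<t^*(M)$.

(b) The continuous function $d(T,\cdot)$ starts at $\|e^{T\Delta}y_0\|\ge r$ and tends to $0$, so a
solution exists. If $M$ is any solution, Proposition \ref{P}(c) gives $d(T,M')>r$ for $0\le M'<M$.
Hence $M=N^*(T)$ by \eqref{feas}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Both problems have optimal controls by \eqref{feas} and Proposition \ref{root}.

\medskip
\emph{Step 1. Proof of (1).}
Let $M=N^*(T)$, so that $d(T,M)=r$. For $t<T$, Proposition \ref{P}(b) gives
$d(t,M)\ge e^{\lambda_1(T-t)}r>r$. Thus $t^*(M)=T$, and $S(T,M)$ is the set of optimal controls for
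both problems.

\medskip
\emph{Step 2. Proof of (2).}
In both cases $T\in(\tau_1,\gamma]$, by \eqref{range}.
In case (i), Proposition \ref{root}(a) gives $d(T,M)=r$, so $M=N^*(T)$ by Proposition \ref{root}(b).
Again $S(T,M)$ is the set of optimal controls for both problems.

In case (ii), the set $S(T,M)$ of optimal controls for $\TP_M$ is nonempty. Hence $N^*(T)\le M$, and
$S(T,M)$ contains the nonempty set $S(T,N^*(T))$. By the definition of $N^*(T)$, no element of
$S(T,M)$ has norm less than $N^*(T)$. So its elements of least norm are exactly those of
$S(T,N^*(T))$.

\medskip
\emph{Step 3. Proof of (3).}
Let $M=N^*(T)$ and let $p$ be as in Lemma \ref{dual}, so that $\|p\|=d(T,M)=r>0$.
Every $u\in S(T,M)$ satisfies $y(T;u)=p$, by the uniqueness of $p$. Hence $u$ minimizes
\eqref{pair}, with $z=p$, over $\U_M$. If $\tau_j<T$, then $\chi_je^{(T-\tau_j)\Delta}p\ne0$ by
Lemma \ref{UC}, and the equality case of the Cauchy--Schwarz inequality forces
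\[
u_j=-M\,\frac{\chi_je^{(T-\tau_j)\Delta}p}{\|\chi_je^{(T-\tau_j)\Delta}p\|}.
\]
If $T=\tau_k$, the equation $y(T;u)=p$ then determines the one remaining term $\chi_ku_k$ of
\eqref{state}. \qed

\section{Analytical properties of the minimal time function}

\begin{proof}[Proof of Theorem \ref{T2}]
Condition \eqref{C1} says that $S(\tau_1,M)=\varnothing$ for all $M$. Since $\TP_M$ has an optimal
control, $t^*(M)\ne\tau_1$. By \eqref{range} and Theorem \ref{T1}(1), the nonincreasing function
$t^*$ thus has range exactly $(\tau_1,\gamma]$, and $t^*(0)=\gamma$.
A monotone function whose range is an interval has no jumps, so $t^*$ is continuous. Its limit at
infinity is the infimum $\tau_1$ of its range.

For $2\le k\le k_0$ we have $\tau_k\in(\tau_1,\gamma]$. The level set $I_k$ is therefore a nonempty
closed interval, and it is bounded because $t^*(M)\to\tau_1<\tau_k$.
If $M$ lies in none of these intervals, then $t^*(M)$ is not an impulse instant, and
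$N^*(t^*(M))=M$ by Theorem \ref{T1}(2)(i). On the set of such $M$, the function $t^*$ is thus
injective, and hence strictly decreasing.
\end{proof}

An example in \cite[Remark 4.4]{XY} shows that $I_k$ can have positive length. That example has
$\omega_1=\Omega$, so it does not satisfy \eqref{C1}. The next result shows that under \eqref{C1} a
plateau occurs at every impulse instant in $(\tau_1,\gamma)$.

\begin{proposition}\label{plateau}
Suppose that \eqref{C1} holds, $k\ge2$ and $\tau_k<\gamma$. Then $M_k^{\inf}<M_k^{\sup}$.
\end{proposition}

\begin{proof}
Let $M=N^*(\tau_k)$. Then $M\in I_k$ and $d(\tau_k,M)=r$. Also $M>0$, because $d(\tau_k,0)>r$.
As in Lemma \ref{dual}, the set of left limits $\{y(\tau_k^-;u):u\in\U_M\}$ has a point $w$ of least
norm. The choice $u_k=0$ shows that $\|w\|\ge r$. Since $w$ lies in the range of
$e^{(\tau_k-\tau_{k-1})\Delta}$, Lemma \ref{UC} gives $\chi_kw\ne0$. For small $\varepsilon>0$ the
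impulse $u_k=-\varepsilon\chi_kw$ has norm at most $M$, and so
\[
r=d(\tau_k,M)\le\|w-\varepsilon\chi_kw\|<\|w\| .
\]
Choose $M'>M$ with $(k-1)(M'-M)<\|w\|-r$. Comparing any $u\in\U_{M'}$ with $(M/M')u\in\U_M$, we find
\[
\|y(\tau_k^-;u)\|\ge\|w\|-(k-1)(M'-M)>r .
\]
If $t^*(M')<\tau_k$, an optimal control $u$ for $\TP_{M'}$ would give $\|y(\tau_k^-;u)\|\le r$,
since it has no impulses after $t^*(M')$. Hence $\tau_k\le t^*(M')\le t^*(M)=\tau_k$, that is,
$M'\in I_k$.
\end{proof}

\begin{remark}\label{R1}
When $T=\tau_k$, the last component $u_k$ in Theorem \ref{T1}(3) need not be unique, and its norm can
be less than $N^*(T)$.
Suppose that \eqref{C1} holds and $\tau_2<\gamma$. This is the case, for instance, if $y_0$ is a
first eigenfunction, $\overline{\omega_1}\subset\Omega$ and $r$ is small. Neither condition involves
$\omega_2$. Put $c=(\|e^{\tau_2\Delta}y_0\|-r)/2>0$. Let $C$ be the norm of
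$e^{(\tau_2-\tau_1)\Delta}$ from $L^2(\Omega)$ to $L^\infty(\Omega)$, which is finite because the
Gaussian kernel dominates the Dirichlet heat kernel. Take for $\omega_2$ a ball with closure in
$\Omega$, so small that
\[
C|\omega_2|^{1/2}\big(1+\|y_0\|/c\big)<1 .
\]
Let $M=N^*(\tau_2)$, $u\in S(\tau_2,M)$ and $w=y(\tau_2^-;u)$. From
$r\ge\|e^{\tau_2\Delta}y_0\|-2M$ we get $M\ge c$, and therefore
\[
\|\chi_2w\|\le C|\omega_2|^{1/2}(\|y_0\|+M)<M .
\]
For every sufficiently small $h\in L^2(\Omega)$ vanishing on $\omega_2$, the control
$(u_1,h-\chi_2w,0,\dots)$ thus has second component of norm less than $M$. Its state at $\tau_2$ is
$(1-\chi_2)w=(1-\chi_2)y(\tau_2;u)$, which has norm at most $r$. All these controls are optimal for
$\NP_{\tau_2}$, and so are optimal controls with minimal norm for $\TP_M$.

The uniqueness and bang-bang assertions of \cite[Corollaries 2.4 and 4.3]{XY} must therefore be
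restricted as in Theorem \ref{T1}(3). They rely on unique continuation at $j=k$, which would require
$s=0$ in Lemma \ref{UC}.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{UC}]
We use the classical device of adding a variable to obtain an elliptic equation (cf.\ \cite{Lin}).
Let $(e_n)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_n=\lambda_ne_n$, and
set
\[
W(x,\rho)=\sum_{n\ge1}\langle z,e_n\rangle\,e^{-\lambda_ns}\cosh\big(\sqrt{\lambda_n}\,\rho\big)\,e_n(x),
\qquad (x,\rho)\in\Omega\times(-1,1).
\]
Since $e^{-\lambda_ns+\sqrt{\lambda_n}}\le e^{1/(4s)}$, the series converges in
$L^2(\Omega\times(-1,1))$. Each term is harmonic in $(x,\rho)$. By the mean value property, the
convergence is locally uniform and $W$ is harmonic, hence real analytic. Thus
$e^{s\Delta}z=W(\cdot,0)$ is real analytic on the connected set $\Omega$. If it vanished on
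$\omega_j$, it would vanish on $\Omega$. Then $\langle z,e_n\rangle e^{-\lambda_ns}=0$ for all $n$,
contrary to $z\ne0$.
\end{proof}

\end{document}
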